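# Multiobjective average reward Markov decision processes: efficient policies in stable Borel models

Claude

*Autonomous unpublished manuscript*

We study an average reward Markov decision process with $m$ objectives, Borel state and action spaces, and a fixed initial distribution. The process is assumed stable: under each policy, the time averages of the state distributions are relatively compact for setwise convergence. The rewards are bounded, or satisfy a geometric drift bound. No ergodicity, continuity or compactness of action sets is assumed. We show that every limit point of the expected average reward vectors of any policy is attained exactly by a policy whose sample averages converge almost surely. Consequently, a policy is efficient if and only if its expected averages converge to its payoff and it is successively optimal in at most $m$ weighted processes, with non-negative weights that are strictly positive in the last one. Every efficient point is a mixture of the payoffs of at most $m$ nonrandomized efficient policies. Both bounds $m$ are sharp. Any Markov chain which violates stability can be embedded in a process for which the characterization fails.

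## 1. Introduction

This paper characterizes the efficient policies of a multiobjective average reward Markov decision process (MDP) whose state and action spaces may be infinite and whose chain structure is unrestricted.

For finite MDPs the subject rests on the polytope of state-action frequencies of Derman [5] and Hordijk and Kallenberg [16]. Using this polytope, Durinovic, Lee, Katehakis and Filar [9, Theorem 3.5] identified the efficient policies with the optimal policies of positively weighted MDPs. They also showed that deterministic policies generate all efficient points [9, Theorem 3.9]. Later work on finite models includes Wakuta [24] and Brázdil et al. [3] in the multichain case, and Luo and Pappas [19] in the unichain case.

Less is known for infinite models. Altman and Shwartz [1] treat frequencies on countable spaces under recurrence conditions. Yu [25] treats constrained problems with Borel states and countable actions, where the initial distribution is optimized together with the policy. Without recurrence conditions, nearly optimal policies for a single objective were constructed by Feinberg [11] and Bierth [2] for finitely many states and general action sets. Renault and Venel [21] and Venel and Ziliotto [23] did the same for compact Lipschitz models. Main and Randour [20] study mixtures of nonrandomized policies when the objectives are expectations of functions of the path.

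Approximation is not enough for our purpose, because the set of payoffs need not be closed and efficiency is not preserved by approximation. We obtain the following exact results for *stable* MDPs (defined in Section 2), a class which contains all MDPs with finitely many states:

(i) every limit point of expected average reward vectors is the payoff of a policy whose sample averages converge almost surely (Theorem 3.4);

(ii) the efficient policies are the *regular* policies, those whose expected averages converge to their payoff, which are successively optimal for at most $m$ non-negative weight vectors, the last one strictly positive (Theorem 3.6);

(iii) every efficient point is a mixture of the payoffs of at most $m$ nonrandomized efficient policies, and one such policy suffices if the initial distribution is atomless (Theorem 3.8).

These are proved for bounded rewards in Section 3, and under a drift condition for unbounded rewards in Appendix B. To our knowledge, (i) and (ii) are new even for finitely many states with infinite action sets. For finite MDPs, (ii) reduces to [9, Theorem 3.5] with regularity added. That addition is necessary.

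The main work lies in (i). As in [21, 23], we pass to a limit of averaged state distributions and apply ergodic theory. In our setting, however, no decision rule need leave this limit invariant, so probability leaks out whenever we try to maintain it. We make the leak summable and restart the lost mass. We then remove the remaining error by combining separation with the conserving-action argument of Dubins and Savage [7]. The step from (i) to (ii) uses the sequential weights of Che, Kim, Kojima and Ryan [4]. Appendix A contains examples which delimit the results.

## 2. Definitions and preliminaries

A *Markov decision process* $\Gamma$ has a state space $E$ and an action space $A$, both Borel subsets of Polish spaces. The actions available in state $i$ form a set $A(i)$. We assume that $\{(i,a)\mid a\in A(i)\}$ is Borel and contains the graph of a Borel map. The transition law $p(\cdot\mid i,a)$ and the reward vector $r(i,a)\in\mathbb R^m$ are Borel. Until Appendix B, $r$ is bounded.

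Let $X_t$ and $Y_t$ be the state and action at time $t=1,2,\ldots$. A *policy* $\pi=(D^1,D^2,\ldots)$ is a sequence of Borel kernels, where $D^t$ selects $Y_t\in A(X_t)$ given the history. It is *Markov* if $D^t$ depends only on $X_t$, and *nonrandomized* if each $D^t$ gives point masses. The set of all policies is $C$. An initial distribution $\beta$ is fixed throughout.

Put $\bar r_T=T^{-1}\sum_{t=1}^T r(X_t,Y_t)$. For $\lambda\in\mathbb R^m$, the *weighted* MDP $\Gamma(\lambda)$ has reward $\lambda\cdot r$ and, following [9], payoff

$$\phi^\lambda(i,\pi)=\liminf_{T\to\infty}\mathbb E_{i,\pi}\,\lambda\cdot\bar r_T,\qquad \phi^\lambda(\beta,\pi)=\int\phi^\lambda(i,\pi)\,\beta(di). \tag{2.1}$$

We write $\phi^k$ when $\lambda$ is the unit vector $e_k$, and $\phi=(\phi^1,\ldots,\phi^m)$. Vector inequalities are componentwise. We say that $y$ *dominates* $v$ if $y\geq v$ and $y\neq v$. A policy is *efficient* if its payoff $\phi(\beta,\pi)$ is dominated by no other payoff. The efficient policies form the set $E(C)$, and their payoffs form the set $E_0(C)$ of *efficient points*.

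Let $z^T(\pi)=\mathbb E_{\beta,\pi}\bar r_T$, and let $Z(\pi)$ be the set of limit points of this sequence. Fatou's lemma and superadditivity of the lower limit give, for $z\in Z(\pi)$ and $\lambda\geq0$,

$$\lambda\cdot\phi(\beta,\pi)\leq\phi^\lambda(\beta,\pi)\leq\lambda\cdot z. \tag{2.2}$$

In particular, $\phi(\beta,\pi)\leq z$. We call $\pi$ *regular* if $z^T(\pi)\to\phi(\beta,\pi)$. In that case (2.2) holds with equalities.

We call $\pi$ *convergent* if $\bar r_T$ converges $\mathbb P_{\beta,\pi}$-a.s. to a random vector $H$. Such a policy is regular, and $\phi(\beta,\pi)=\mathbb E_{\beta,\pi}H$. Define

$$V=\{\phi(\beta,\pi)\mid \pi\text{ is convergent}\}.$$

This set is convex, since an initial lottery between convergent policies is convergent (see Theorem 2.1(ii)).

Let $\mu_t(\pi)$ be the law of $X_t$ under $\mathbb P_{\beta,\pi}$, and let $\bar\mu_T(\pi)=T^{-1}\sum_{t\leq T}\mu_t(\pi)$. We call $\Gamma$ *stable* if, for every $\pi$, each subsequence of $\bar\mu_T(\pi)$ has a further subsequence which converges on every Borel set. Equivalently [8, Section IV.9], for every $\pi$,

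$$\sup_T\bar\mu_T(\pi)(B_n)\to0\quad\text{whenever the Borel sets } B_n\text{ decrease to }\emptyset. \tag{2.3}$$

We shall need the following known results.

**Theorem 2.1** (Derman and Strauch [6], Dynkin and Yushkevich [10], Feinberg [12]).

(i) *For each policy there is a Markov policy under which, given $\beta$, every pair $(X_t,Y_t)$ has the same law.*

(ii) *A Borel procedure which chooses actions from the history and from private random numbers induces the same law of states and actions as some policy.*

(iii) *Each policy $\sigma$ can be implemented by drawing $\omega$ uniformly from $[0,1]$ and following a nonrandomized policy $\sigma_\omega$, jointly Borel in $\omega$ and the history.*

**Theorem 2.2** (see [8], [18], [15] and [22]).

(i) (Mazur) *If $x_n\to x$ weakly in a Banach space, then for each $n$ some convex combination of $x_n,x_{n+1},\ldots$ lies within $1/n$ of $x$.*

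(ii) (Mean ergodic theorem) *If $Q$ is a linear contraction of a Hilbert space, then $L^{-1}\sum_{l<L}Q^lx$ converges in norm to a fixed point of $Q$.*

(iii) (Maximal inequality) *If $\zeta_1,\zeta_2,\ldots$ is stationary and non-negative, then $\mathbb P(\sup_L L^{-1}\sum_{u\leq L}\zeta_u>c)\leq \mathbb E\zeta_1/c$ for $c>0$.*

(iv) (Chow) *If martingale differences $\xi_u$ satisfy $\sum_u u^{-s}\mathbb E|\xi_u|^s<\infty$ for some $s\in(1,2]$, then $T^{-1}\sum_{u\leq T}\xi_u\to0$ a.s.*

(v) (Separation) *If $z$ is not in the relative interior of a nonempty convex set $F\subset\mathbb R^m$, there is a $\lambda$ with $\lambda\cdot y\leq\lambda\cdot z$ for all $y\in F$, strictly for some $y\in F$.*

**Remark 2.3.** Stability is automatic when $E$ is finite. When $E$ is countable, it means that the $\bar\mu_T(\pi)$ are tight for each $\pi$. For general $E$ it follows from a majorization condition in the spirit of [25]. Suppose that a Borel function $U\geq0$ satisfies $\sup_T\int U\,d\bar\mu_T(\pi)<\infty$ for each $\pi$. Suppose also that for each $c>0$ there is a finite measure $\nu_c$ with $p(\cdot\mid i,a)\leq\nu_c$ whenever $U(i)\leq c$. Then

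$$\bar\mu_T(\pi)(B)\leq\beta(B)+\nu_c(B)+c^{-1}\int U\,d\bar\mu_T(\pi),$$

which gives (2.3). None of these conditions limits the number of ergodic classes.

## 3. Main results

Our first goal is to show that $V$ contains every limit point $z\in Z(\pi)$. For Lemmas 3.1–3.3, fix a policy $\pi$ and a sequence $T_n\uparrow\infty$ such that

$$z^{T_n}(\pi)\to z,\qquad \bar\mu_{T_n}(\pi)\to\mu\ \text{ on every Borel set}. \tag{3.1}$$

By Theorem 2.1(i) we may take $\pi$ to be Markov. Let $P_t$ and $r_t$ be the transition kernel and the expected reward function of its rule $D^t$. Thus $\mu_{t+1}=\mu_tP_t$, where $\mu_t=\mu_t(\pi)$.

Put $\rho=\sum_t2^{-t}\mu_t$. Then $\mu$ is a probability measure and $\mu\ll\rho$. Let $f_t$ and $f$ be Borel densities of $\mu_t$ and $\mu$ with respect to $\rho$, and define

$$I(i)=\{t\mid f_t(i)>0\},\qquad G=\{i\mid f(i)>0\}.$$

After changing $f_1$ on a null set, every $I(i)$ is nonempty. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu$. For measures, $\|\cdot\|$ is the total variation norm.

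We shall use only the rules of $\pi$, in a different order. A *scheme* is a procedure as in Theorem 2.1(ii) which, at each time $u$, chooses an index $s_u\in I(X_u)$ and then draws $Y_u$ from $D^{s_u}(\cdot\mid X_u)$. The following observation will be used repeatedly.

> (AC) Suppose a scheme starts from a law $\nu\ll\rho$. Then every $X_u$ has a law $\ll\rho$. Restricted to $\{s_u=t\}$ this law is $\ll\mu_t$, and restricted to $\{X_u\in G\}$ it is $\ll\mu$.

Indeed, a measure $\ll\rho$ carried by $\{f_t>0\}$ is $\ll\mu_t$, and $P_t$ sends it to a measure $\ll\mu_{t+1}$. The claim follows by induction on $u$. The state at a finite stopping time then also has a law $\ll\rho$.

A *selection* is a Borel family $c=(c_t(i))$ of probability distributions on the sets $I(i)$. It has kernel $P_c=\sum_tc_tP_t$ and reward $r_c=\sum_tc_tr_t$, both affine in $c$.

**Lemma 3.1.** *There are selections $c^n$, with kernels $P^n$ and rewards $r^n$, and a bounded Borel function $h:E\to\mathbb R^m$ with $\int h\,d\mu=z$, such that:*

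(i) $\|\mu P^n-\mu\|\to0$;

(ii) $\|P^nh-h\|_1\to0$;

(iii) *for each $\varepsilon>0$ there is a bounded Borel function $g$ with $\limsup_n\|r^n-h-g+P^ng\|_1<\varepsilon$.*

**Proof.** By (3.1), the densities of $\bar\mu_{T_n}$ converge weakly in $L^1(\rho)$. Hence there are convex combinations $\nu_n=\sum_{l\geq n}b^n_l\bar\mu_{T_l}$ with $\|\nu_n-\mu\|\to0$. Write $\nu_n=\sum_t\alpha^n_t\mu_t$ with the resulting coefficients, and set

$$c^n_t=\alpha^n_tf_t\Big/\sum_s\alpha^n_sf_s.$$

Where the denominator vanishes, select $\min I(i)$. Then $\nu_nP^n=\sum_t\alpha^n_t\mu_{t+1}$, so that

$$\|\nu_nP^n-\nu_n\|\leq 2/T_n,\qquad \int r^n\,d\nu_n=\sum_lb^n_lz^{T_l}(\pi)\to z.$$

This gives (i) and $\int r^n\,d\mu\to z$. Both properties persist if each $c^n$ is replaced by a convex combination of $c^n,c^{n+1},\ldots$.

Let $\{B_1,B_2,\ldots\}$ be a countable algebra generating the Borel sets of $E$. The vectors

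$$(r^n,\ 2^{-1}P^n1_{B_1},\ 2^{-2}P^n1_{B_2},\ldots)$$

are bounded in a Hilbert sum of copies of $L^2(\mu)$. Pass to a weakly convergent subsequence and apply Theorem 2.2(i) again. We may then assume that $r^n\to r^*$ in $L^2(\mu)$ and that each $P^n1_{B_l}$ converges in $L^2(\mu)$. The function $r^*$ is bounded, and $\int r^*d\mu=z$.

For bounded Borel $g$, Jensen's inequality and (i) give

$$\limsup_n\|P^ng\|_2^2\leq\lim_n\int g^2\,d(\mu P^n)=\|g\|_2^2. \tag{3.2}$$

Linear combinations of the $1_{B_l}$ are dense in $L^2(\mu)$. Applying (3.2) to the error of such an approximation shows that $P^ng$ has a limit $Qg$ in $L^2(\mu)$ for every bounded Borel $g$. By (3.2), $Q$ extends to a linear contraction of $L^2(\mu)$. It does not increase essential suprema of absolute values, and by (i) it preserves integrals.

By Theorem 2.2(ii), $h_L=L^{-1}\sum_{l<L}Q^lr^*$ converges to a bounded function $h$ with $Qh=h$ and $\int h\,d\mu=z$. This proves (ii). Finally, the bounded function $g=L^{-1}\sum_{l<L}\sum_{j<l}Q^jr^*$ satisfies $g-Qg=r^*-h_L$. Hence

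$$r^n-h-g+P^ng\to h_L-h\quad\text{in }L^2(\mu),$$

and (iii) follows by taking $L$ large. □

The operator $Q$ need not correspond to any decision rule. Nevertheless, the reward $h$ can be collected with a small risk of failure.

**Lemma 3.2.** *Let $\nu\ll\mu$ be a probability measure and let $\varepsilon>0$. There are a scheme started from $\nu$ and a stopping time $\kappa$, which may use the private random numbers, such that:*

(i) $\mathbb P(\kappa<\infty)\leq\varepsilon$;

(ii) *a.s. on $\{\kappa=\infty\}$, every $X_u$ lies in $G$, and $h(X_u)$ and $\bar r_T$ converge to a common limit $H$;*

(iii) $\mathbb E[\,|H-h(X_1)|;\ \kappa=\infty]\leq\varepsilon$.

**Proof.** We first modify $P^n$ so that it preserves $\mu$. Let $\delta_n=\frac12\|\mu P^n-\mu\|$. After a transition under $P^n$, accept the new state $j$ with probability

$$\frac{d(\mu\wedge\mu P^n)}{d(\mu P^n)}(j).$$

If it is rejected, replace it by an independent sample from $(\mu-\mu P^n)^+/\delta_n$. (If $\delta_n=0$, always accept.) The resulting kernel $\tilde P^n$ satisfies $\mu\tilde P^n=\mu$. Starting from $\mu$, a rejection has probability $\delta_n$, and therefore

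$$\|\tilde P^ng-P^ng\|_1\leq2\delta_n\sup|g|.$$

Thus Lemma 3.1(ii) and (iii) also hold for $\tilde P^n$. In particular,

$$\iint|h(j)-h(i)|^2\,\tilde P^n(i,dj)\,\mu(di)=2\int h\cdot(h-\tilde P^nh)\,d\mu\to0.$$

Let $g_k$ be given by Lemma 3.1(iii) with $\varepsilon=4^{-k}$. Choose increasing integers $N_k\geq\max(2^k,\sup|g_k|^4)$, and put $L_k=N_{k+1}-N_k$. Then choose $n=n(k)$ so large that

$$L_k\delta_n\leq2^{-k},\qquad L_k\iint|h(j)-h(i)|\,\tilde P^n(i,dj)\,\mu(di)\leq2^{-k},\qquad\|\Delta_k\|_1\leq4^{-k}, \tag{3.3}$$

where $\Delta_k=r^n-h-g_k+\tilde P^ng_k$.

Consider an auxiliary process which starts from $\mu$ at time $N_1$. In the $k$th *window* $N_k\leq u<N_{k+1}$, it chooses actions by the selection $c^{n(k)}$ and applies the acceptance step for $n(k)$. Every $X_u$ has law $\mu$, so a.s. every $X_u$ lies in $G$. By (3.3), a rejection occurs after time $N_k$ with probability at most $2^{1-k}$, and

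$$\mathbb E\sum_{u\geq N_k}|h(X_{u+1})-h(X_u)|\leq2^{1-k}. \tag{3.4}$$

Hence $h(X_u)$ converges a.s. to some $H$.

For $u$ in the $k$th window and $n=n(k)$, we have

$$r(X_u,Y_u)-h(X_u)=\Delta_k(X_u)+[g_k(X_u)-g_k(X_{u+1})]+\xi_u, \tag{3.5}$$

where

$$\xi_u=r(X_u,Y_u)-r^n(X_u)+g_k(X_{u+1})-\tilde P^ng_k(X_u).$$

We show that each term on the right of (3.5) has time average zero a.s.

The $\xi_u$ are martingale differences bounded by $2\sup|r|+2u^{1/4}$, so Theorem 2.2(iv) applies with $s=2$.

The bracketed terms telescope within each window. At most $\log_2T$ windows begin by time $T$, so the sum of these terms up to $T$ has norm at most $2T^{1/4}\log_2T$.

Within a window the process is a stationary Markov chain. By Theorem 2.2(iii) and (3.3),

$$\mathbb P\Big(\max_{1\leq L\leq L_k}\frac1L\sum_{u=N_k}^{N_k+L-1}|\Delta_k(X_u)|>2^{-k}\Big)\leq2^{-k}.$$

By the Borel–Cantelli lemma, only finitely many of these events occur. Hence the terms $\Delta_k(X_u)$ also have time average zero. We conclude that the average reward converges a.s. to $H$.

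Now start the auxiliary process at time $N_k$ in state $i$. Let $\psi_k(i)$ be the probability of a rejection plus the expectation of $|H-h(i)|$. These functions are defined $\mu$-a.e. and are uniformly bounded. Since $\int\psi_k\,d\mu\leq2^{2-k}$, they tend to zero $\mu$-a.e. We may therefore choose $k$ with $\int\psi_k\,d\nu\leq\varepsilon$. As $\nu\ll\mu$, the almost sure statements above remain true when the process starts from $\nu$ at time $N_k$.

The required scheme imitates this process, with its clock starting at $N_k$. It performs the acceptance tests privately, and $\kappa$ is the first time at which the observed state is rejected. From then on it continues arbitrarily. The real and auxiliary processes can be coupled to coincide on $\{\kappa=\infty\}$, which proves the lemma. □

Call a scheme *settled* for $\nu$ if, starting from $\nu$, almost surely $X_u\in G$ for all large $u$, and $h(X_u)$ and $\bar r_T$ converge to a common limit $H$. Let $S(\nu)$ be the set of the means $\mathbb EH$ of such schemes. By Theorem 2.1(ii), $S(\beta)\subset V$.

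**Lemma 3.3.** *For every probability measure $\nu\ll\rho$, the set $S(\nu)$ is nonempty and convex. If $\nu\ll\mu$, its closure contains $\int h\,d\nu$.*

**Proof.** We first reach $G$. If $\min I(X_1)=t$, use the indices $t,t+1,\ldots$ until $G$ is entered. On this event the law of $X_1$ is $\ll\mu_t$. So the law of the path generated by these indices is absolutely continuous with respect to the law of $(X_t,X_{t+1},\ldots)$ under $\pi$. In particular, the indices are a.s. admissible, and on the exceptional set we substitute $\min I(X_u)$. Moreover, $G$ is entered a.s., because

$$\mathbb P_{\beta,\pi}(X_s\notin G\text{ for all }s\geq t)\leq\lim_n\bar\mu_{T_n}(E\setminus G)=0.$$

By (AC), the entrance law is $\ll\mu$. Apply Lemma 3.2 to it with $\varepsilon=1/2$. If $\kappa<\infty$, repeat the whole construction from the conditional law of $X_\kappa$, which is $\ll\rho$. The number of attempts is a.s. finite, and the unsuccessful ones take finite time. Hence this scheme is settled. Convexity follows by using an initial lottery.

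If $\nu\ll\mu$, begin with the scheme of Lemma 3.2 for a given $\varepsilon$, and switch at time $\kappa$ to a scheme settled for the conditional law of $X_\kappa$. The result is settled, and

$$\Big|\mathbb EH-\int h\,d\nu\Big|\leq\varepsilon(1+2\sup|h|).\qquad\square$$

We can now attain $z$ exactly.

**Theorem 3.4.** *If (3.1) holds for some policy, then $z\in V$. Consequently, if $\Gamma$ is stable,*

$$V=\bigcup_{\pi\in C}Z(\pi).$$

**Proof.** Suppose that $z\notin S(\beta)$. By Lemma 3.3 and Theorem 2.2(v), there are $\lambda\in\mathbb R^m$ and $v_0\in S(\beta)$ such that

$$\lambda\cdot v\leq\lambda\cdot z\ \text{ for all }v\in S(\beta),\qquad\lambda\cdot v_0<\lambda\cdot z. \tag{3.6}$$

For probability measures $\nu\ll\rho$, put

$$W(\nu)=\sup\{\lambda\cdot v\mid v\in S(\nu)\}.$$

This function is bounded, and we claim that it is affine. Let $\nu=b\nu'+(1-b)\nu''$ with $0<b<1$. A scheme settled for $\nu$ is settled for both $\nu'$ and $\nu''$, and its mean splits accordingly. Conversely, given settled schemes for $\nu'$ and $\nu''$, we may observe $X_1$ and use the first with probability $b\,(d\nu'/d\nu)(X_1)$, and the second otherwise. This proves the claim.

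Thus $W$ extends to a bounded linear functional on $L^1(\rho)$. There is therefore a bounded Borel function $w$ with $W(\nu)=\int w\,d\nu$.

By Lemma 3.3, $W(\nu)\geq\lambda\cdot\int h\,d\nu$ for every $\nu\ll\mu$. For $\nu\ll\mu_t$, we may use the index $t$ once and then a settled scheme, so $W(\nu)\geq W(\nu P_t)$. Hence

$$w\geq\lambda\cdot h\quad\mu\text{-a.e.},\qquad w\geq P_tw\quad\mu_t\text{-a.e. for every }t. \tag{3.7}$$

In particular, $\int w\,d\mu_t$ is nonincreasing in $t$. By (3.1), its limit is $\int w\,d\mu$. Now (3.6) and (3.7) give

$$\lambda\cdot z\geq W(\beta)=\int w\,d\mu_1\geq\int w\,d\mu\geq\lambda\cdot\int h\,d\mu=\lambda\cdot z.$$

Equality holds throughout. Therefore all the inequalities in (3.7) are almost everywhere equalities.

Take a settled scheme from $\beta$ with mean $v_0$. By (AC),

$$\mathbb E\,w(X_{u+1})=\sum_t\mathbb E[P_tw(X_u);\ s_u=t]=\mathbb E\,w(X_u).$$

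So $\mathbb E\,w(X_u)=\lambda\cdot z$ for all $u$. Again by (AC), almost surely $w(X_u)=\lambda\cdot h(X_u)$ for all large $u$, and hence $w(X_u)\to\lambda\cdot H$. Bounded convergence yields $\lambda\cdot v_0=\lambda\cdot z$, contrary to (3.6). Thus $z\in S(\beta)\subset V$.

If $\Gamma$ is stable, each $z\in Z(\pi)$ satisfies (3.1) along some subsequence. The reverse inclusion holds because convergent policies are regular. □

The next lemma and its proof are due to Che, Kim, Kojima and Ryan [4], who state it for closed sets. We include the argument because $V$ need not be closed.

**Lemma 3.5.** *Let $v$ be an undominated point of a convex set $V^0\subset\mathbb R^m$. There are nonzero vectors $\lambda^1,\ldots,\lambda^q\geq0$, with $q\leq m$ and $\lambda^q>0$, such that $v\in V^q$. Here $V^l$ is the set of maximizers of $\lambda^l\cdot y$ over $V^{l-1}$.*

**Proof.** Put $\lambda^0=0$. Suppose that $\lambda^1,\ldots,\lambda^l$ have been chosen with nested supports and with $v\in V^l$. Define the convex set

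$$F^l=V^l-\{y\geq0\mid\lambda^l\cdot y=0\}.$$

If $\lambda^l>0$, stop. Otherwise take $k$ with $\lambda^l_k=0$. Then $v-e_k\in F^l$, while $v+\varepsilon e_k\notin F^l$ for all $\varepsilon>0$. So $\dim F^l\geq1$, and $v$ is not in the relative interior of $F^l$.

By Theorem 2.2(v), some linear functional $\lambda'$ is nonconstant on $F^l$ and is maximized there at $v$. Necessarily $\lambda'_k\geq0$ whenever $\lambda^l_k=0$. Put $\lambda^{l+1}=\lambda'+c\lambda^l$, with $c$ so large that $\lambda^{l+1}$ is positive on the support of $\lambda^l$.

Since $\lambda^l$ is constant on $F^l$, the vector $\lambda^{l+1}\geq0$ is nonconstant on $F^l$ and is maximized at $v$. Its set of maximizers on $F^l$ is $F^{l+1}$. Hence $v\in V^{l+1}$ and $\dim F^{l+1}<\dim F^l$. The construction stops after at most $m$ steps. □

Given $\lambda^1,\ldots,\lambda^q$, put $C^0=C$, and let $C^l$ be the set of policies which maximize $\phi^{\lambda^l}(\beta,\cdot)$ over $C^{l-1}$. The members of $C^q$ are called *successively optimal* in $\Gamma(\lambda^1),\ldots,\Gamma(\lambda^q)$. The following theorem characterizes all efficient policies.

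**Theorem 3.6.** *Let $\Gamma$ be stable. A policy $\pi^0$ is efficient if and only if*

(i) *$\pi^0$ is regular, and*

(ii) *there are nonzero vectors $\lambda^1,\ldots,\lambda^q\geq0$, with $q\leq m$ and $\lambda^q>0$, such that $\pi^0$ is successively optimal in $\Gamma(\lambda^1),\ldots,\Gamma(\lambda^q)$.*

*Moreover, $E_0(C)$ is the set of undominated points of $V$.*

**Proof.** By (2.2) and Theorem 3.4, every payoff is bounded above by a point of $V$. Since the points of $V$ are themselves payoffs, the last assertion follows.

Let $\pi^0$ be efficient, with payoff $v$. Each $z\in Z(\pi^0)$ is a payoff by Theorem 3.4, and satisfies $z\geq v$ by (2.2). Hence $Z(\pi^0)=\{v\}$, and $\pi^0$ is regular.

Apply Lemma 3.5 to $v$ with $V^0=V$. We prove by induction that

$$\pi^0\in C^l,\qquad Z(\pi)\subset V^l\ \text{ for every }\pi\in C^l.$$

For $l=0$ this is Theorem 3.4. Assume it for $l-1$, and take $\pi\in C^{l-1}$ and $z\in Z(\pi)$. Then

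$$\phi^{\lambda^l}(\beta,\pi)\leq\lambda^l\cdot z\leq\lambda^l\cdot v=\phi^{\lambda^l}(\beta,\pi^0).$$

So $\pi^0\in C^l$. If also $\pi\in C^l$, equality holds throughout, and $z\in V^l$. This proves (ii).

Conversely, assume (i) and (ii), and suppose that $\phi(\beta,\pi)$ dominates $\phi(\beta,\pi^0)$. By (2.2) and regularity,

$$\phi^{\lambda^l}(\beta,\pi)\geq\lambda^l\cdot\phi(\beta,\pi)\geq\lambda^l\cdot\phi(\beta,\pi^0)=\phi^{\lambda^l}(\beta,\pi^0)$$

for every $l$. By induction, $\pi\in C^{q-1}$. For $l=q$ the middle inequality is strict, which contradicts $\pi^0\in C^q$. □

**Corollary 3.7.** *Suppose that $\Gamma$ is stable and $V$ is a polytope, as happens when $E$ and $A$ are finite. Then a policy is efficient if and only if it is regular and maximizes $\phi^\lambda(\beta,\cdot)$ over $C$ for some $\lambda>0$.*

**Proof.** An undominated point of a polytope maximizes a strictly positive linear functional over it (Isermann [17]). So the preceding proof applies with $q=1$. In a finite MDP, the limit points of the expected state-action frequencies of all policies form a polytope [5, 16]. By Theorem 3.4, $V$ is a linear image of it. □

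Our last theorem generates the efficient points from nonrandomized policies. Almost sure convergence is what allows the mixture argument of [12, 20] to be applied to the criterion (2.1). The atomless case is an average reward counterpart of a total reward theorem of Feinberg and Piunovskiy [13], although the policy obtained here may depend on the history.

**Theorem 3.8.** *Let $\Gamma$ be stable and let $v\in E_0(C)$. There are $n\leq m$ nonrandomized, convergent, efficient policies $\pi_1,\ldots,\pi_n$ and positive numbers $a_s$ with sum one such that*

$$v=\sum_{s=1}^na_s\,\phi(\beta,\pi_s).$$

*If $\beta$ is atomless, one may take $n=1$.*

**Proof.** By Theorem 3.6, $v$ is the payoff of a convergent policy $\sigma$. Represent $\sigma$ as in Theorem 2.1(iii). By Fubini's theorem, $\sigma_\omega$ is convergent for almost every $\omega$, and

$$v=\int_0^1\phi(\beta,\sigma_\omega)\,d\omega.$$

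The mean of a bounded random vector lies in the convex hull of its values on any set of full measure. (Otherwise Theorem 2.2(v) confines the vector a.s. to an affine subspace of smaller dimension, and one argues by induction.) By Carathéodory's theorem, $v$ is therefore a combination, with positive coefficients summing to one, of affinely independent points $\phi(\beta,\pi_s)$. Each $\pi_s$ is one of the convergent policies $\sigma_\omega$.

If there were $m+1$ such points, $v$ would be interior to $V$ and hence dominated. If some $\pi_s$ were not efficient, its payoff would be dominated by a point of $V$. By convexity, so would $v$. This proves the first assertion.

If $\beta$ is atomless, the theorem of Dvoretzky, Wald and Wolfowitz [14] gives a Borel partition $B_1,\ldots,B_n$ of $E$ with

$$\int_{B_s}\phi(i,\pi_s)\,\beta(di)=a_s\,\phi(\beta,\pi_s)\quad\text{for every }s.$$

The policy which follows $\pi_s$ when $X_1\in B_s$ is nonrandomized and convergent, and has payoff $v$. □

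**Remark 3.9.** For a stable process, the efficient points are unchanged if $\phi^k$ is replaced by $\liminf_T\mathbb E_{\beta,\pi}\bar r^k_T$ or by $\mathbb E_{\beta,\pi}\liminf_T\bar r^k_T$. Indeed, each of these payoff vectors is bounded above by every $z\in Z(\pi)$, and agrees with $\phi$ on convergent policies. On the other hand, our results do not assert that efficient policies exist, or that they can be taken stationary. Remark A.4 shows that both can fail.

## Appendix A

The following examples show that the conditions and bounds of Section 3 cannot be omitted or reduced.

**Remark A.1.** *Regularity is needed even in finite models.* Take one state and two actions, with rewards $(1,0)$ and $(0,1)$. Let $\pi$ alternate between the actions in blocks, the $n$th block having length $n!$. Then $\phi(\beta,\pi)=(0,0)$, so $\pi$ is not efficient. Yet every policy is optimal in $\Gamma(\lambda)$ for $\lambda=(\frac12,\frac12)$. Thus the sufficiency statements in [9, Lemma 3.1 and Theorem 3.5] require a condition such as regularity.

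**Remark A.2.** *The bound $q\leq m$ is sharp.* For $m\geq2$, take one state, the reward $r(a)=a$, and the compact action set

$$A=\bigcup_{j=1}^{m-1}A_j,\qquad A_j=\{-s^2e_j+se_{j+1}\mid0\leq s\leq1\}.$$

Consider a convex combination of actions which gives positive weight to a nonzero action. Let $j$ be the smallest index for which a nonzero element of $A_j$ occurs. Then the $j$th coordinate of the combination is negative. Every payoff is bounded above by a point of the convex hull of $A$, so the policy $\pi^0$ which always chooses $0$ is efficient.

Suppose that $\pi^0\in C^q$. We claim that $\lambda^l_k=0$ for $k>l$. If this holds before stage $l$, every policy which repeats one action of $A_j$, with $j\geq l$, belongs to $C^{l-1}$. Hence $-\lambda^l_js^2+\lambda^l_{j+1}s\leq0$ for all $s\in[0,1]$, which forces $\lambda^l_{j+1}=0$. This proves the claim, and so $\lambda^q>0$ requires $q\geq m$.

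**Remark A.3.** *Every unstable Markov chain gives a counterexample to Theorem 3.6.* Take any Markov chain on a Borel space, with an initial law for which the averages $\bar\mu_T$ violate (2.3). Then $\bar\mu_T(B)$ fails to converge for some Borel set $B$. Let $g$ be an affine function of $1_B$ such that $\int g\,d\bar\mu_T$ has lower limit $0$ and upper limit $4$. Give the chain the reward $(g,4-g)$.

Add three absorbing states, with rewards $(1,1)$, $(2,-1)$ and $(-1,2)$. Add also an initial state with four actions: start the chain, or move to one of the absorbing states. The payoffs are exactly the convex combinations of

$$(0,0),\quad(1,1),\quad(2,-1),\quad(-1,2).$$

The policy $\pi^0$ with payoff $(1,1)$ maximizes $\phi^1+\phi^2$, so it is efficient.

Let $\lambda\geq0$ with $\lambda_1+\lambda_2=1$. Then $\pi^0$ earns $1$ in $\Gamma(\lambda)$. If $\max_k\lambda_k>2/3$, an absorbing state earns $3\max_k\lambda_k-1>1$. Otherwise, starting the chain earns $4\min_k\lambda_k\geq4/3$. Thus $\pi^0$ is optimal in no weighted process with nonzero $\lambda\geq0$.

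For example, the chain may be the shift on $\{0,1\}^{\mathbb N}$, started at a sequence whose digit frequencies oscillate, with $B$ determined by the first digit. The state space is then compact, the action sets are finite, and all data are continuous. Hence weak compactness and continuity cannot replace stability.

**Remark A.4.** *The bound $n\leq m$ in Theorem 3.8 is sharp.* Let the initial state offer a choice among $m$ absorbing states with rewards $e_1,\ldots,e_m$. Their barycenter is efficient, and it requires $m$ nonrandomized policies.

*Stationary policies do not suffice.* With one state and scalar rewards $1-1/a$, for $a=1,2,\ldots$, the payoff $1$ is attained, but by no stationary policy.

*Efficient policies need not exist.* Let the initial state pay $1$, and let action $a\in(0,1]$ lead with probability $a$ to an absorbing state which pays $0$, the state being otherwise unchanged. Then $V=[0,1)$.

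## Appendix B

We now allow unbounded rewards. Suppose that there are a Borel function $U:E\to[1,\infty)$ and constants $\gamma,\theta\in(0,1)$ and $b>0$ such that, for all $i$ and $a\in A(i)$,

$$\int U\,d\beta<\infty,\qquad\int U(j)\,p(dj\mid i,a)\leq\gamma U(i)+b,\qquad|r(i,a)|\leq U(i)^\theta. \tag{B.1}$$

**Theorem B.1.** *Theorems 3.4, 3.6 and 3.8 remain true when boundedness of $r$ is replaced by (B.1), their other hypotheses being unchanged.*

**Proof.** Under every policy,

$$\mathbb E_{i,\pi}U(X_t)\leq U(i)+b/(1-\gamma).$$

This bound is $\beta$-integrable, so (2.2) remains valid and $z^T(\pi)$ is bounded. Also, $\bar r_T$ is bounded in $L^{1/\theta}$, both from $\beta$ and from each initial state. Hence convergent policies are still regular, with payoff $\mathbb EH$.

Fix $\eta\in(\theta,1)$ and put $U'=U^\eta$. By Jensen's inequality,

$$\int U'(j)\,p(dj\mid i,a)\leq\gamma^\eta U'(i)+b^\eta.$$

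From each initial state, the martingale differences of $U'(X_t)$ are bounded in $L^s$, where $s=\min(2,1/\eta)$. Summing the last inequality along the path and using Theorem 2.2(iv), we obtain

$$\limsup_T\frac1T\sum_{t\leq T}U'(X_t)\leq b':=\frac{b^\eta}{1-\gamma^\eta}\quad\text{a.s.} \tag{B.2}$$

This holds for every policy and every initial law. The same bound holds for the expected averages from $\beta$. In particular, every pathwise limit satisfies $|H|\leq b'$.

Let $r_{[l]}=r\,1_{\{U\leq l\}}$ for $l=1,2,\ldots$. Since $|r-r_{[l]}|\leq l^{\theta-\eta}U'$, the upper long-run average of $|r-r_{[l]}|$ is at most

$$\varepsilon_l=b'l^{\theta-\eta},$$

both almost surely and in expectation from $\beta$.

Assume (3.1). Passing to a subsequence, we may suppose that the expected averages of each $r_{[l]}$ converge to some $z_{[l]}$. Then $|z_{[l]}-z|\leq\varepsilon_l$.

Consider the bounded $\ell^2$-valued reward $(2^{-l}l^{-1}r_{[l]})_{l\geq1}$. The proofs of Lemmas 3.1 and 3.2 apply to it without change, with $|\cdot|$ the $\ell^2$ norm. Indeed, $Q$ acts blockwise, and the $l$th blocks of $r^n$, $h$ and each $g$ are $O(2^{-l})$, so blockwise limits are limits in $\ell^2$.

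We obtain bounded functions $h_{[l]}$ with $\int h_{[l]}\,d\mu=z_{[l]}$, and schemes which serve all $l$ simultaneously. On $\{\kappa=\infty\}$, the averages of $r_{[l]}$ and the values $h_{[l]}(X_u)$ converge to a common limit $H_{[l]}$. By (B.2),

$$|H_{[l]}-H_{[l']}|\leq\varepsilon_l+\varepsilon_{l'}.$$

Taking $\nu=\mu$ and letting $\varepsilon\to0$ in Lemma 3.2 gives

$$|h_{[l]}-h_{[l']}|\leq\varepsilon_l+\varepsilon_{l'}\quad\mu\text{-a.e.}$$

So $h_{[l]}$ converges uniformly, outside a $\mu$-null set, to a bounded function $h$ with $\int h\,d\mu=z$.

On $\{\kappa=\infty\}$, it follows that $\bar r_T$ and $h(X_u)$ both converge to $H=\lim_lH_{[l]}$, and that

$$|H-h(X_1)|\leq|H_{[l]}-h_{[l]}(X_1)|+2\varepsilon_l.$$

Choosing first $l$ and then the scheme, we see that Lemma 3.2 holds for $r$ and $h$. The remaining proofs of Section 3 use only that lemma, the boundedness of $h$ and of the limits $H$, and the facts in the first paragraph of this proof. □
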